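# One Epoch, One Step: A Short Proof of a Corrected Convergence Theorem for LazyGCN

Claude

*Autonomous unpublished manuscript*

## Abstract

LazyGCN trains a graph convolutional network by reusing each sampled subgraph for many gradient steps. Its main theorem asserts that the squared gradient norm falls to $O(\sqrt{\Delta/T})$ after $T$ steps, where $\Delta$ measures the sampling error. This assertion is false, so it cannot be proved at its printed strength. We give counterexamples for two separate causes, neighbor sampling and geometrically growing recycling periods. We then prove a corrected theorem for the same algorithm, assumption and step size. It gives the printed rate plus a residual term that cannot be removed. With a fixed period and unbiased gradients the residual is zero, and the printed rate follows. The proof rests on one short lemma that treats a block of dependent updates as a single step, and it uses no concentration inequality.

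## 1 Introduction

Preparing a mini-batch for a graph convolutional network (GCN) can cost more than computing its gradient. Ramezani, Cong, Mahdavi, Sivasubramaniam and Kandemir [1] therefore proposed LazyGCN, which samples a pool of nodes and neighbors and recycles it for a whole epoch. Their Theorem 2 claims that this preserves the $T^{-1/2}$ rate of stochastic gradient descent (SGD), even when the gradients are biased and the epochs grow geometrically. Their argument uses vector and matrix Bernstein inequalities, and it contains a sign error.

This leads to the question studied here: *how much of the claimed rate is true, and how little is needed to prove it?*

Several earlier results bear on the answer. For fresh samples, Ajalloeian and Stich [2] and Hu et al. [3] showed that bias leaves a residual error. Cong, Ramezani and Mahdavi [4] proved an upper bound with such a residual for GCNs without recycling. Agarwal et al. [5] analyzed batch reuse for convex losses through stability. The closest valid nonconvex arguments we know come from federated learning [6, 7], since a pool can be viewed as the only client sampled in a round. The idea of measuring progress from the start of an epoch comes from that literature and from random reshuffling [8]. The orders of our upper bounds are the familiar ones from [2, 6, 7], and we do not claim them as new.

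Our simplification lies in the proof. The federated analyses combine a descent lemma with a separate lemma on the drift of the local iterates. Here one triangle inequality bounds both the drift and the length of the combined step, and the bias appears by completing a square. The resulting lemma handles fixed and growing periods alike. We also give explicit counterexamples to the theorem of [1], which we have not seen elsewhere.

**Organization.** Section 2 fixes the model, and Section 3 recalls the algorithm and the claim. Section 4 states the corrected theorem, Section 5 shows that the corrections are necessary, and Section 6 concludes. The appendix contains all proofs.

## 2 Background

**Full-batch objective.** We use the model of [1, Section 4]. The graph has $N$ nodes, and each node $i$ has a set $\mathcal N(i)$ of $D$ neighbors. The objective is

$$F(\theta)=\frac1N\sum_i f_i(\bar g_i(\theta)),\qquad \bar g_i=\frac1D\sum_{j\in\mathcal N(i)}g_j .$$

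**Assumption 1** (as in [1]). The maps $f_i$, $g_j$, $\nabla f_i$ and $\nabla g_j$ are Lipschitz with constants $L_f$, $L_g$, $G_f$ and $G_g$, respectively.

Put

$$G=L_fL_g,\qquad L=L_fG_g+L_g^2G_f,\qquad F_0=F(\theta_1)-\inf F,$$

and assume that $L$ and $F_0$ are positive and finite. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. All random objects below take finitely many values.

**Sampled objective.** Each node $i$ independently draws a uniform $\tilde D$-subset $\widetilde{\mathcal N}(i)$ of its neighbors. Its sampled loss is

$$\ell_i=f_i\circ\tilde g_i,\qquad \tilde g_i=\frac1{\tilde D}\sum_{j\in\widetilde{\mathcal N}(i)}g_j .$$

A *pool* is an independently drawn uniform $S$-subset of the nodes, together with their sampled neighbors. Its loss $\Phi$ is the average of its $S$ sampled losses.

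## 3 The algorithm and its claimed rate

**(1) Periodic sampling.** Fix an integer $R\ge1$ and a growth rate $\rho\ge1$. Epoch $k=1,\dots,K$ draws a fresh pool with loss $\Phi_k$ and lasts $n_k=\lceil\rho^kR\rceil$ steps. Let $T=\sum_k n_k$, and let $k(t)$ be the epoch containing step $t$.

**(2) Recycling.** Step $t$ draws a fresh uniform $B$-subset of the current pool and keeps the sampled neighbors fixed. With $H_t$ the average of these $B$ losses, the update is

$$\theta_{t+1}=\theta_t-\eta\nabla H_t(\theta_t).$$

The quantity bounded in [1, Theorem 2 and Eq. 58] is

$$\Gamma_T=\min_{t\le T}\mathbb E\|\nabla F(\theta_t)\|^2 .$$

The error parameter of [1, Proposition 1] is, up to constants,

$$\Delta=\log\frac{2d}{\delta}\left(\frac{L_f^2G_g^2+G_f^2L_g^4}{\tilde D}+\frac{G_f^2}{B}+\frac{G_f^2}{S}\right),\tag{1}$$

where $d$ is the dimension and $\delta\in(0,1)$ is a confidence parameter. The claim is that the step size

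$$\eta=\min\left\{\frac3{2L},\sqrt{\frac{F_0}{L\Delta T}}\right\}\tag{2}$$

guarantees

$$\Gamma_T=O\big(\sqrt{\Delta/T}\big).\tag{C}$$

## 4 Theoretical analysis

Within an epoch, the iterates depend on the pool. A variance bound at a fixed parameter therefore does not apply to them. The first lemma avoids this problem by using means and variances only at the starting point of a block of steps.

**Lemma 1** (A block is one step). *Let $F$ be $L$-smooth, and let $H_1,\dots,H_n$ be random $L$-smooth functions with arbitrary dependence. Fix $x$, and set $y_0=x$ and $y_r=y_{r-1}-\eta\nabla H_r(y_{r-1})$. Suppose that for $1\le r\le n$,*

$$\mathbb E\nabla H_r(x)=m,\qquad \operatorname{Var}\Big(\sum_{s\le r}\nabla H_s(x)\Big)\le nV .$$

*If $0<n\eta\le 1/(4L)$, then*

$$\|\nabla F(x)\|^2\le\frac{3\,(F(x)-\mathbb EF(y_n))}{n\eta}+6\eta LV+\frac32\|m-\nabla F(x)\|^2 .$$

The residual will be one of two quantities:

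$$\beta=\sup_\theta\|\mathbb E\nabla\Phi(\theta)-\nabla F(\theta)\|,\qquad 
\omega^2=\frac1T\sum_{t\le T}\mathbb E\|\nabla\Phi_{k(t)}(\theta_t)-\nabla F(\theta_t)\|^2 .$$

The first is the bias of the sampler, and the second is the error of the pools along the run. The next lemma collects the facts about sampling.

**Lemma 2.** *Under Assumption 1, the functions $F$ and $\ell_i$ are $G$-Lipschitz and $L$-smooth. For every fixed $\theta$,*

$$\operatorname{Var}\nabla\Phi(\theta)\le \frac{G^2}S,\qquad \operatorname{Var}\big(\nabla H_t(\theta)\mid\text{pool}\big)\le \frac{G^2}B .$$

*If $\tilde D=D$, then $\beta=0$. If $\frac1D\sum_{j\in\mathcal N(i)}\|g_j(\theta)-\bar g_i(\theta)\|^2\le\nu^2$ for all $i$ and $\theta$, then $\beta^2\le G_f^2L_g^2\nu^2/\tilde D$.*

### 4.1 Convergence of LazyGCN

We apply Lemma 1 twice, once with epochs as blocks and once with single steps as blocks.

**Theorem 1.** *Let Assumption 1 hold, and put $V=G^2(1/B+R/S)$.*

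*(i) If $\rho=1$ and $0<\eta\le1/(4LR)$, then*

$$\Gamma_T\le\frac{3F_0}{\eta T}+6\eta LV+\frac32\beta^2 .$$

*(ii) For arbitrary epoch lengths, if $0<\eta\le1/(4L)$, then*

$$\Gamma_T\le\frac{3F_0}{\eta T}+\frac{6\eta LG^2}{B}+\frac32\omega^2 .$$

**Corollary 1** (The corrected claim). *Use the step size (2), with any $\Delta>0$. If $\rho=1$ and $T\ge16R^2LF_0/\Delta$, then*

$$\Gamma_T\le\Big(3+\frac{6V}{\Delta}\Big)\sqrt{\frac{LF_0\Delta}{T}}+\frac32\beta^2 .\tag{3}$$

*For every $\rho\ge1$, if $T\ge16LF_0/\Delta$, then*

$$\Gamma_T\le\Big(3+\frac{6G^2}{B\Delta}\Big)\sqrt{\frac{LF_0\Delta}{T}}+\frac32\omega^2 .\tag{4}$$

Thus (C) holds whenever $\rho=1$ and $\beta=0$. It also holds for every $\rho$ when $S=N$ and $\tilde D=D$, since then $\omega=0$.

For $\Delta$ as in (1) and $G_f>0$, we have $V/\Delta=O\big((G/G_f)^2(1+RB/S)\big)$. So if $S\ge RB$, the constant multiplying $\sqrt{\Delta/T}$ in (3) is bounded in terms of $F_0$ and the Lipschitz constants alone. Under this condition, recycling with a fixed period has the same guarantee as fresh sampling ($R=1$, $S=B$), up to constants.

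Some threshold on $T$ is needed for such a constant, because $\Gamma_1$ does not shrink as the sample sizes grow, whereas $\Delta$ does. Below the stated thresholds we claim only the trivial bound $\Gamma_T\le G^2$.

**Remark 1** (Growing periods). By conditional Jensen, $\omega^2$ is at most the mean-square gradient error along the run, as defined in [1, Eq. 50]. We do not claim that it is bounded by (1), because the iterates can overfit a pool. One can avoid $\omega$ by using the step size $\gamma/n_k$ in epoch $k$, with $0<\gamma\le1/(4L)$. The proof of (i) then gives, for every $\rho\ge1$,

$$\Gamma_T\le\frac{3F_0}{\gamma K}+6\gamma LG^2\Big(\frac1{BR}+\frac1S\Big)+\frac32\beta^2 .$$

**Remark 2** (Other samplers and depths). The proof applies to any network and sampler for which $F$ and the sampled node losses are $G$-Lipschitz and $L$-smooth. One only replaces $G^2/S$ by $\sup_\theta\operatorname{Var}\nabla\Phi(\theta)$.

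## 5 Counterexamples

Claim (C) implies that $\Gamma_T\to0$ on each fixed instance. All the instances below have a scalar parameter and satisfy Assumption 1.

**Theorem 2.**

*(a) For all $\tilde D\ge1$ and $S\ge B\ge1$, there is an instance with $L_f=G_f=L_g=F_0=1$ and $G_g=0$ on which $|F'(\theta_t)|=1$ for every $t$. This holds for every outcome of the sampling, every step size and every schedule. On this instance $\beta=\omega=1$.*

*(b) There is a single-layer GCN on four nodes with logistic loss on which $|F'(\theta_t)|>1/180$ for every $t$. This holds for every outcome, every schedule and every $0<\eta\le3/(2L)$.*

*(c) For all $S\ge B\ge1$, there is a convex instance with $\tilde D=D$, $L=1$ and $G=2$ on which, for every $T$,*

$$\Gamma_T\ge\frac{(\rho-1)^2}{24\rho^2S}\quad\text{if }\rho>1\text{ and }0<\eta\le1,$$

$$\Gamma_T\ge\frac{\eta R}{32S}\quad\text{if }\rho=1\text{ and }0<\eta\le\frac1R .$$

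The side condition on $S$ in [1, Lemma 2] holds in (b) and (c). It holds in (a) once $S\ge\tilde D/2$.

**The effect of neighbor sampling.** Part (a) refutes (C), whether it is read in expectation or with high probability. It also shows that the coefficient $3/2$ of either residual cannot be lowered below $1$. Since (1) tends to zero as $\tilde D$, $B$ and $S$ grow, even adding $O(\Delta)$ to (C) would not repair it under Assumption 1 alone. Part (b) shows that (C) also fails for a standard convex loss. Taking $R=\rho=1$ and $S=B$ refutes the fresh-sampling result [1, Theorem 1] as well.

**The effect of the recycling schedule.** Part (c) shows that (C) fails for every fixed $\rho>1$, even without bias. For $\rho=1$, it shows that the term $\eta LG^2R/S$ in Theorem 1(i) is necessary up to a constant factor.

**The error in the original proof.** Between its Eqs. 30 and 31, [1] replaces an inner product by an upper bound. The coefficient of that inner product is $\eta^2L-\eta$, which is negative when $\eta<1/L$, so the replacement is invalid. For a zero stochastic gradient, as in (a), its Eq. 31 reads

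$$0\le2\eta(\eta L-1)\|\nabla F(\theta_t)\|^2,$$

which is false. Lemma 7 and Theorem 2 of [1] rely on this step.

## 6 Conclusion

With a fixed recycling period, LazyGCN attains the claimed rate up to the bias of its sampler. With growing periods, it attains that rate up to the error of its pools. Both statements follow from one lemma, and neither residual can be dropped. We leave open sharp bounds on $\omega$ for particular architectures.

---

# Supplementary Material

**Organization.** Section A proves the upper bounds, and Section B verifies the counterexamples. Neither uses any result from the references.

## A Proof of Theorem 1

**(i)** Condition on the history before epoch $k$, and let $x$ be the first iterate of that epoch. The new pool is independent of this history. Given the pool, the $R$ mini-batch gradients evaluated at $x$ are independent with mean $\nabla\Phi_k(x)$. By the law of total variance and Lemma 2, the sum of the first $r\le R$ of them has variance at most

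$$\frac{rG^2}B+\frac{r^2G^2}S\le RV .$$

Apply Lemma 1 with $n=R$ and $m=\mathbb E\nabla\Phi_k(x)$, so that $\|m-\nabla F(x)\|\le\beta$. Take expectations and average over the $K=T/R$ epochs. The differences of $F$ telescope to at most $F_0$, and the average of the left sides is at least $\Gamma_T$.

**(ii)** Condition on everything before the mini-batch of step $t$ is drawn, including the current pool. Apply Lemma 1 with $n=1$, $x=\theta_t$, $m=\nabla\Phi_{k(t)}(\theta_t)$ and variance bound $G^2/B$. Take expectations and average over the $T$ steps in the same way. ∎

For Corollary 1, the thresholds on $T$ make the second entry of (2) at most $1/(4LR)$ and $1/(4L)$, respectively. So Theorem 1 applies, and $F_0/(\eta T)=\eta L\Delta=\sqrt{LF_0\Delta/T}$. ∎

### A.1 Proof of Lemma 1

Put $\gamma=n\eta$, $p=\nabla F(x)$ and $M=\max_{r\le n}\|y_r-x\|_{\rm rms}$. Write

$$y_r-x=-\eta\sum_{s\le r}\nabla H_s(x)-e_r,\qquad e_r=\eta\sum_{s\le r}\big(\nabla H_s(y_{s-1})-\nabla H_s(x)\big).\tag{5}$$

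Smoothness of the $H_s$ gives $\|e_r\|_{\rm rms}\le\gamma LM\le M/4$. By hypothesis, $\eta\sum_{s\le r}\nabla H_s(x)$ has second moment at most $\gamma^2\|m\|^2+\gamma\eta V$. The triangle inequality in (5) therefore gives

$$M\le\sqrt{\gamma^2\|m\|^2+\gamma\eta V}+\frac M4 .$$

Since $(4/3)^2\le2$ and $\gamma L\le1/4$, it follows that

$$LM^2\le\frac\gamma2\|m\|^2+2\gamma\eta LV.\tag{6}$$

Now substitute (5) with $r=n$ into $F(y)\le F(x)+\langle p,y-x\rangle+\frac L2\|y-x\|^2$ and take expectations:

$$
\begin{aligned}
\mathbb EF(y_n)-F(x)
&\le-\gamma\langle p,m\rangle+\gamma LM\|p\|+\frac L2M^2\\
&\overset{(a)}\le-\gamma\langle p,m\rangle+\frac\gamma8\|p\|^2+LM^2\\
&\overset{(b)}\le\frac\gamma2\|m-p\|^2-\frac{3\gamma}8\|p\|^2+2\gamma\eta LV .
\end{aligned}
$$

Step (a) uses $2\gamma\|p\|M\le\gamma^2\|p\|^2+M^2$ and $\gamma L\le1/4$. Step (b) inserts (6) and completes the square. Multiplying by $3/\gamma$ and rearranging proves the lemma, with $\frac98\|p\|^2$ on the left. ∎

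### A.2 Proof of Lemma 2

**Smoothness.** Let $J_i$ be the Jacobian of $\tilde g_i$. Averaging preserves Lipschitz bounds, so $\|J_i\|\le L_g$ and $J_i$ is $G_g$-Lipschitz. Hence $\nabla\ell_i=J_i^\top\nabla f_i(\tilde g_i)$ has norm at most $G$. Changing one factor at a time shows that it is Lipschitz with constant $G_gL_f+L_g^2G_f=L$. Taking $\tilde D=D$ and averaging over $i$ gives the same bounds for $F$.

**Variances.** Let $Z_1,\dots,Z_P$ be independent random vectors, possibly constant, and put $\mu=\frac1P\sum_i\mathbb EZ_i$. Their average $\bar Z$ over an independent uniform $q$-subset has mean $\mu$, and

$$\operatorname{Var}\bar Z\le\frac1{qP}\sum_i\mathbb E\|Z_i-\mu\|^2\le\frac1{qP}\sum_i\mathbb E\|Z_i\|^2.\tag{7}$$

To see this, expand $\mathbb E\|\bar Z-\mu\|^2$. The diagonal terms give the middle expression. The remaining terms form a nonnegative multiple of

$$\sum_{i\ne j}\langle\mathbb EZ_i-\mu,\mathbb EZ_j-\mu\rangle=-\sum_i\|\mathbb EZ_i-\mu\|^2\le0 .$$

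The second inequality in (7) discards the term $-\|\mu\|^2/q$.

Apply (7) to the $N$ vectors $\nabla\ell_i(\theta)$ with $q=S$. Then apply it, given the pool, to the pool's $S$ vectors with $q=B$. This gives the two variance bounds.

**Bias.** The Jacobian of $\bar g_i$ is $\mathbb EJ_i$, so

$$\mathbb E\nabla\ell_i-\nabla(f_i\circ\bar g_i)=\mathbb E\big[J_i^\top(\nabla f_i(\tilde g_i)-\nabla f_i(\bar g_i))\big].$$

The norm of the right side is at most $L_gG_f\|\tilde g_i-\bar g_i\|_{\rm rms}$. This is zero if $\tilde D=D$, and it is at most $L_gG_f\nu/\sqrt{\tilde D}$ by (7). Averaging over $i$ gives the bounds on $\beta$. ∎

## B Proof of Theorem 2

### B.1 Proof of part (a)

Let $D=2\tilde D$, and take enough disjoint copies of the complete bipartite graph $K_{D,D}$ that $N\ge S$. Mark one node on each side of each copy, so that every node has exactly one marked neighbor. Set $\theta_1=0$, $f_i=\cos$, and

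$$g_j(\theta)=\theta+\pi\tilde D\cdot\mathbf 1\{j\text{ is marked}\}.$$

Then $\bar g_i(\theta)=\theta+\pi/2$, so $F(\theta)=-\sin\theta$.

Each sampled average $\tilde g_i(\theta)$ equals $\theta$ or $\theta+\pi$, with probability $1/2$ each. Thus $\ell_i=\pm\cos$, and every sampled gradient vanishes at $0$. The iterate never moves, although $|F'(0)|=1$. This also gives $\omega=1$. Finally, $\mathbb E\Phi\equiv0$ gives $\beta=\sup|F'|=1$. ∎

### B.2 Proof of part (b)

Take the graph $K_{2,2}$. The left nodes have features $0$ and $2$ and label $-1$. Both right nodes have feature $1/10$ and label $+1$. With features $x_j$ and labels $y_i$, set

$$g_j(\theta)=x_j\theta,\qquad f_i(z)=\log(1+e^{-y_iz}).$$

Let $\tilde D=1$, $S=B=4$ and $\theta_1=0$. Here $L_f=1$, $G_f=1/4$, $L_g=2$ and $G_g=0$, so $L=1$.

A left node has loss $\log(1+e^{\theta/10})$, with or without sampling. A right node has true loss $\log(1+e^{-\theta})$, and its sampled loss is $\log2$ or $\log(1+e^{-2\theta})$.

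Consider the point $\theta^\circ=\log8$. There, the derivative for a left node lies in $(1/20,1/10)$. For a right node, the true derivative is $-1/9$ and the sampled derivative is $0$ or $-2/65$. Hence, for every outcome,

$$H_t'(\theta^\circ)>\frac12\Big(\frac1{20}-\frac2{65}\Big)>0,\qquad 
F'(\theta^\circ)<\frac12\Big(\frac1{10}-\frac19\Big)=-\frac1{180}.$$

Also $H_t''\le\frac12(1+\frac1{400})<\frac23$. For $\eta\le3/2$, the update map $\theta\mapsto\theta-\eta H_t'(\theta)$ is therefore increasing, and it sends $\theta^\circ$ below itself. By induction, $\theta_t\le\theta^\circ$ for all $t$. Since $F$ is convex, $F'(\theta_t)\le F'(\theta^\circ)<-1/180$. ∎

### B.3 Proof of part (c)

Take a perfect matching on $N=2S$ nodes, so that $\tilde D=D=1$. Give half the nodes the sign $a_i=1$ and the others $a_i=-1$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(z)=\max\{-2,\min\{2,z\}\}$. Set

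$$g_j(\theta)=\theta,\qquad f_i(z)=\psi(z-a_i),\qquad\theta_1=1 .$$

On $[-1,1]$ we have $F'(\theta)=\theta$, and the update is $\theta_{t+1}=(1-\eta)\theta_t+\eta b_t$, where $b_t$ is the mean sign in the mini-batch. For $\eta\le1$ the iterates stay in this interval. Both lower bounds hold at $\theta_1$, so fix $t\ge1$ and consider $\theta_{t+1}$.

Give step $s\le t$ the weight $\eta(1-\eta)^{t-s}$, which is nondecreasing in $s$. Let $w_k$ be the total weight of these steps in epoch $k$, and put $w_0=(1-\eta)^t$. Then $\sum_{k\ge0}w_k=1$.

The mean signs $z_k$ of the pools are independent and centered, with variance $\frac1S\cdot\frac{N-S}{N-1}=\frac1{2S-1}$. Given all the pools, $\theta_{t+1}$ has mean $w_0+\sum_{k\ge1}w_kz_k$. By Jensen's inequality,

$$\mathbb E\,F'(\theta_{t+1})^2\ge w_0^2+\frac1{2S-1}\sum_{k\ge1}w_k^2\ge\frac1{2S}\sum_{k\ge0}w_k^2.\tag{8}$$

**Growing periods.** Let $\rho>1$ and $c=(\rho-1)/(2\rho)$. Since $\rho^jR\le n_j\le2\rho^jR$, summing the geometric series gives $n_j\ge c\,(n_1+\dots+n_j)$ for every $j$.

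So the current epoch and its predecessor, if there is one, contain at least a fraction $c$ of the first $t$ steps. These are the latest steps, so their weight is at least $c(1-w_0)$. Including $w_0$, we have at most three of the $w_k$ whose sum is at least $c$. By Cauchy–Schwarz, $\sum_kw_k^2\ge c^2/3$, and (8) gives the first bound.

**Fixed periods.** Let $\rho=1$, $\eta R\le1$ and $q=\lceil1/\eta\rceil$. The last $\min\{q,t\}$ steps, together with $w_0$, have weight at least $1-(1-\eta)^q>1/2$. These steps meet at most $(q-1)/R+2\le1/(\eta R)+2$ epochs.

Including $w_0$, we therefore have at most $4/(\eta R)$ of the $w_k$ whose sum is at least $1/2$. By Cauchy–Schwarz, $\sum_kw_k^2\ge\eta R/16$, and (8) gives the second bound. ∎
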